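# How much data does it take to finish tuning an algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds for algorithm configuration grow with the number of parameters, as they must if the goal is the best of all settings. Many practical configurators aim for less: a setting that no small change improves. Reaching one may take a long sequence of data-dependent changes. We prove that the whole search needs no more data than the classical pseudo-dimension bound requires for a single change. For piecewise-polynomial performance, one learned setting competes with every other setting, with an error governed by the number of parameters in which the two differ. The total number of parameters enters only through its logarithm. These results do not follow from each step being easy to learn: we construct a family in which one step takes $O(\epsilon^{-2})$ samples and finding a local optimum takes $\Omega(\epsilon^{-3})$. We give applications to biology, mechanism design, and algorithm selection.

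## 1 Introduction

Algorithms used in science and industry often have hundreds of tunable parameters. A protein aligner has a score for every pair of amino acids, and an RNA folding program has an energy for every type of loop. Training instances are scarce, because a reference alignment or folding comes from a laboratory.

Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik [2019] gave a general bound on the number of instances needed. Suppose that, on each instance, $k$ hyperplanes cut the space of $d$ parameters into regions where performance is constant or linear. They showed that $\tilde O(d\ln k/\epsilon^2)$ instances suffice to find an $\epsilon$-optimal setting. The factor $d$ is unavoidable for this goal.

Configurators such as ParamILS [Hutter et al., 2009] and minimum error rate training [Och, 2003] are built around local search. They change one or a few parameters at a time, until no such change helps. The user would like the result to be locally optimal on future instances as well. This leads to the question we study:

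> *How many samples does it take to find a setting whose expected performance cannot be improved by changing a few parameters?*

Checking a given setting is cheap, since it involves only one neighborhood. Finding a setting is harder, because the neighborhood that matters is selected by the data. Maximizing training performance can fail until the sample size is linear in $d$ (Section 4.1). Local search with a fresh sample at every step works, but it may take $1/\epsilon$ steps, for a total cost of order $\epsilon^{-3}$. We show that when neighborhoods have small pseudo-dimension, the search costs only about as much as the check.

Gupta and Roughgarden [2017] introduced the learning model we use. Later research extended the bounds of Balcan et al. [2019] to more general structure [Bartlett et al., 2022, Le et al., 2026] and proved matching pseudo-dimension lower bounds [Nguyen and Nguyen, 2026]. These results measure the complexity of the entire family of algorithms. In our main theorem, that complexity may be infinite.

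The closest earlier tools come from adaptive data analysis [Dwork et al., 2015, Bassily et al., 2016]. For finite neighborhoods, local search can be run through a leaderboard mechanism. The mechanisms of Blum and Hardt [2015] and Hardt [2017] then give sample sizes of order $\epsilon^{-3}$ and $\epsilon^{-5/2}$, up to logarithms. Gribelyuk et al. [2026] study the optimal rate for adaptive statistical queries. A leaderboard with nearly the non-adaptive rate would give another route to Theorem 1.1 below, up to logarithmic factors. Our proofs use none of these mechanisms. We exploit the fact that a configurator can evaluate any setting it likes before committing to an answer.

### 1.1 A local theory of algorithm configuration

Let $u_\rho(x)\in[0,1]$ be the performance of setting $\rho\in\mathcal P$ on instance $x$, and let $U(\rho)$ be its expectation under the unknown instance distribution. Each setting has a *neighborhood* $\mathcal N(\rho)\subseteq\mathcal P$ that contains $\rho$. We call $\rho$ *$\epsilon$-locally optimal* if $U(\sigma)\le U(\rho)+\epsilon$ for every $\sigma\in\mathcal N(\rho)$. The *local pseudo-dimension* is
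$$\sup_{\rho\in\mathcal P}\ \operatorname{Pdim}\{u_\sigma:\sigma\in\mathcal N(\rho)\}.$$

Unless stated otherwise, $p\ge1$ and $\epsilon,\delta\in(0,1/2]$. Constants hidden by $O(\cdot)$ are universal.

**Theorem 1.1 (Main theorem).** *Suppose the local pseudo-dimension is at most $p$, and let $\rho_0$ be any setting. There is a learner that uses*
$$O\left(\frac{p\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon^2}\right)$$
*samples and, with probability at least $1-\delta$, returns an $\epsilon$-locally optimal setting $\hat\rho$ with $U(\hat\rho)\ge U(\rho_0)-\epsilon$.*

This is the bound used by Balcan et al. [2019, Equation (1)], with the pseudo-dimension of the family replaced by that of one neighborhood. Nothing is assumed about how neighborhoods fit together. Even the settings within two moves of $\rho_0$ may have infinite pseudo-dimension.

When complexity grows at most linearly with distance, a single output is nearly optimal at all distances at once.

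**Theorem 1.2.** *Let $\Delta$ be an integer-valued metric on $\mathcal P$. Suppose that for every integer $s\ge1$, every ball of radius $s$ has pseudo-dimension at most $ps$. There is a learner that uses $N$ samples and, with probability at least $1-\delta$, returns $\hat\rho$ such that for every $\sigma\ne\hat\rho$,*
$$U(\sigma)-U(\hat\rho)\le O\left(\ln(2s)\sqrt{\frac{ps+\ln(1/\delta)}{N}}\right),\qquad\text{where } s=\Delta(\sigma,\hat\rho).$$
*For any one radius $s$ chosen in advance, $O((ps+\ln(1/\delta))/\epsilon^2)$ samples suffice to find a setting that is $\epsilon$-locally optimal with respect to balls of radius $s$.*

Structural risk minimization gives a similar inequality with distance measured from a default fixed in advance. Here it is measured from the learner's own output, which may be far from any default.

For the piecewise-linear families above, let $\Delta$ count the parameters in which two settings differ. Then $p=O(\ln(2dk))$. Taking $s=d$ recovers the learning guarantee of Balcan et al. [2019]. Taking $s=1$ gives a sample size logarithmic in $d$. For $2\le s\le d\le k$ and $s\le k^{0.99}$, the fixed-radius bound is optimal up to a constant factor (Proposition 4.1).

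One might expect Theorem 1.1 to hold whenever each neighborhood satisfies uniform convergence at the usual rate. This is false.

**Theorem 1.3.** *For every $\epsilon\le1/80$, there is a family of utility functions with neighborhoods such that:*

1. *For every distribution and every neighborhood, the expected largest difference between average performance on $n$ samples and expected performance is $O(1/\sqrt n)$.*
2. *Every learner that uses at most $(6\epsilon)^{-3}/128$ samples fails, on some distribution, to return an $\epsilon$-locally optimal setting with probability at least $0.9$.*

For this family, drawing fresh data at every step is optimal up to a logarithm, even for a learner with unlimited computation.

### 1.2 Applications

Theorem 1.1 turns an analysis of one parameter into a guarantee for many. If performance oscillates at most $B$ times along every axis-parallel line, the local pseudo-dimension for single-parameter changes is $O(\ln(2dB))$. We apply this to sequence alignment, RNA folding, and the prediction of topologically associating domains. We apply Theorem 1.2 to voting mechanisms and to programs under edit distance.

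Our method also gives a global guarantee for algorithm selection. A short list of rules can match the best setting on every subdomain of mass at least $\gamma$ in a given class, using $\tilde O(1/(\epsilon^2\gamma))$ samples per unit of dimension (Theorem 5.1). This rate is needed even to tune for one such subdomain.

### 1.3 General procedure for applying the theorems

1. Choose the changes that the final setting should withstand.
2. Freeze all other parameters at arbitrary values, and bound the pseudo-dimension of what remains. The dual-class method of Balcan et al. [2019] can be used here.
3. Account for the choice of which parameters to change, as in Section 3.3.
4. Apply Theorem 1.1. If the bound grows linearly with the size of the change, apply Theorem 1.2.

## 2 Notation, problem statement, and tools from learning theory

### 2.1 Notation and problem statement

The learner knows the functions $u_\rho$ and the neighborhoods. It receives independent instances from an unknown distribution $\mathcal D$ and may use randomness. We write $U_S(\rho)$ for the average of $u_\rho$ over a sample $S$, and $\|f\|=\mathbb E_{x\sim\mathcal D}|f(x)|$. We make the customary assumption that the suprema and selections below are measurable.

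### 2.2 Learning theory tools

The pseudo-dimension of a class $\mathcal H$ is the largest $m$ for which there are instances $x_1,\dots,x_m$ and targets $z_1,\dots,z_m$ such that $(\mathbb I\{h(x_i)\ge z_i\})_{i\le m}$ takes all $2^m$ values as $h$ ranges over $\mathcal H$. In the next two results, $\mathcal H$ is a class of $[0,1]$-valued functions with pseudo-dimension at most $p$.

**Theorem 2.1** (Talagrand [1994], Li et al. [2001])**.** *There is a universal $c\ge1$ such that, with probability at least $1-\delta$ over $n$ samples, the average of every $h\in\mathcal H$ is within $c\sqrt{(p+\ln(1/\delta))/n}$ of its expectation.*

**Theorem 2.2** (Haussler [1992, 1995])**.** *For $\eta\in(0,1/2]$, there is a rule that maps each sample $R$ to a nonempty subset of $\mathcal H$, called its $\eta$-net, of size at most $\exp(O(p\ln(1/\eta)))$. A sample of size $O((p\ln(1/\eta)+\ln(1/\delta))/\eta)$ ensures that, with probability at least $1-\delta$, every $h\in\mathcal H$ has a net element $h'$ with $\|h-h'\|\le\eta$.*

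The rule takes a maximal $\eta/4$-separated subset in the empirical $L_1$ distance. The size bound is Haussler's packing bound. The accuracy follows from his relative deviation bound for the class $\{|h-h'|:h,h'\in\mathcal H\}$.

## 3 General theorems

### 3.1 Arbitrary neighborhoods

We organize the possible searches into a tree and draw one node from a Gibbs distribution over the whole tree. This is the exponential mechanism of McSherry and Talwar [2007]. One training instance has the same small influence on this draw however deep the tree is. The following lemma turns that stability into a comparison between two nodes. Its proof is in the spirit of the generalization arguments for differential privacy [Dwork et al., 2015].

**Lemma 3.1.** *Let $V$ be a finite set. Give each $v\in V$ a weight $\pi(v)>0$ and a function $u_v$ with values in $[0,1]$. Let $0<\alpha\le1/8$. Draw $S=(x_1,\dots,x_n)\sim\mathcal D^n$, and then draw $\hat v$ from*
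$$Q_S(v)\propto\pi(v)\exp\Big(\alpha\sum_{i=1}^n u_v(x_i)\Big).$$
*Let $P(v)=\mathbb E_S\,Q_S(v)$ be the overall probability that $\hat v=v$. For all $v,w\in V$,*
$$P(v)\le P(w)\,\frac{\pi(v)}{\pi(w)}\exp\Big(\alpha n\big(U(v)-U(w)+4\alpha\|u_v-u_w\|\big)\Big).$$

*Proof.* Put $f=u_v-u_w$ and $F(S)=Q_S(w)$. Then
$$P(v)=\frac{\pi(v)}{\pi(w)}\,\mathbb E\Big[F(S)\prod_{i\le n}e^{\alpha f(x_i)}\Big].$$
Replacing one instance changes the numerator and the denominator of $F$ by a factor of at most $e^\alpha$ each. Fix all instances except $x_j$, and let $h(x_j)=F(S)/\mathbb E_{x_j}F(S)$. The function $h$ has mean $1$ and lies in $[e^{-2\alpha},e^{2\alpha}]$. Since $e^{\alpha f}\le1+\alpha f+\alpha^2|f|$,
$$\mathbb E[he^{\alpha f}]\le1+\alpha\,\mathbb Ef+\big(\alpha(e^{2\alpha}-1)+\alpha^2e^{2\alpha}\big)\|f\|\le e^{\alpha\mathbb Ef+4\alpha^2\|f\|}.$$
Therefore
$$\mathbb E\Big[F(S)\prod_{i\le j}e^{\alpha f(x_i)}\Big]\le e^{\alpha\mathbb Ef+4\alpha^2\|f\|}\ \mathbb E\Big[F(S)\prod_{i<j}e^{\alpha f(x_i)}\Big].$$
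Apply this for $j=n,\dots,1$, and use $\mathbb EF(S)=P(w)$. □

The next proposition has an extra parameter $\gamma$, which gives higher accuracy for moves that affect few instances. Theorem 1.1 uses $\gamma=1$.

**Proposition 3.2.** *Consider a finite tree with root $o$, at most $M\ge1$ children per node, and a function $u_v$ with values in $[0,1]$ at each node $v$. Write $|v|$ for the depth of $v$. For $\epsilon,\gamma,\delta\in(0,1]$, draw $\hat v$ as in Lemma 3.1 with*
$$L=\ln\frac{3M}{\delta},\qquad \pi(v)=e^{-2L|v|},\qquad \alpha=\frac\epsilon8,\qquad n=\Big\lceil\frac{48L}{\epsilon^2\gamma}\Big\rceil.$$
*With probability at least $1-\delta$, all of the following hold:*

- *(a) Every child $w$ of $\hat v$ satisfies $U(w)-U(\hat v)\le\epsilon\max\{\gamma,\|u_w-u_{\hat v}\|\}$.*
- *(b) $|\hat v|<25/(\epsilon\gamma)$.*
- *(c) $U(\hat v)\ge U(o)-\epsilon$.*

*Proof.* Let $\beta=\alpha n$, so that $6L/(\epsilon\gamma)\le\beta\le12L/(\epsilon\gamma)$.

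Suppose $v$ violates (a), and let $w$ be a child that witnesses this. Since $4\alpha=\epsilon/2$,
$$U(v)-U(w)+4\alpha\|u_v-u_w\|\le-\epsilon\gamma/2.$$
Lemma 3.1 gives $P(v)\le P(w)e^{2L-\beta\epsilon\gamma/2}\le e^{-L}P(w)$. Different nodes have different children. Hence the nodes violating (a) have total probability at most $e^{-L}$.

Next, compare $v$ with the root. Lemma 3.1 gives
$$P(v)\le e^{-2L|v|}\exp\big(\beta(U(v)-U(o)+\epsilon/2)\big).$$
If $v$ violates (b), then $2\beta\le L|v|-L$, so the second factor is at most $e^{L|v|-L}$. If $v$ violates (c), the second factor is at most $e^{-\beta\epsilon/2}\le e^{-L}$. In both cases $P(v)\le e^{-L|v|-L}$. These nodes have total probability at most
$$e^{-L}\sum_{t\ge0}(Me^{-L})^t\le2e^{-L}.$$
Finally, $3e^{-L}\le\delta$. □

For infinite neighborhoods, we build the tree from data. Building a finite cover on one sample and selecting from it on another is a standard device; see Alon et al. [2019]. The difficulty here is that the tree has exponentially many nodes. Some of their nets will be inaccurate, and such a node can look like a local optimum.

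*Proof of Theorem 1.1.* Let $T=\lceil50/\epsilon\rceil$. Draw independent samples $R_0,\dots,R_{T-1}$, each large enough for Theorem 2.2 with accuracy $\epsilon/2$ and failure probability $\zeta=\delta/(2T)$. Let $M$ be the bound on the net size in that theorem.

Build a tree of depth $T$ whose nodes $v$ carry settings $\rho_v$. The root carries $\rho_0$. A node $v$ of depth $t<T$ has one child for each element of the $\epsilon/2$-net of $\{u_\sigma:\sigma\in\mathcal N(\rho_v)\}$ computed from $R_t$. The child carries a setting in $\mathcal N(\rho_v)$ that realizes this element. Call $v$ *blind* if its net fails the accuracy guarantee of Theorem 2.2.

Draw one more independent sample $S$. Apply Proposition 3.2 with parameters $(\epsilon/2,1,\delta/2)$, and return $\hat\rho=\rho_{\hat v}$.

**Claim 3.3.** *The node $\hat v$ is blind with probability at most $\delta/2$.*

*Proof of Claim 3.3.* Fix $t<T$. Let $W(v)=\pi(v)\exp(\alpha\sum_{x\in S}u_{\rho_v}(x))$, and let $Z_t$ be the sum of $W(v)$ over the nodes of depth $t$. The normalizing constant of $Q_S$ is at least $Z_t$, so
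$$\Pr[\hat v\text{ is blind and }|\hat v|=t]\le\mathbb E\sum_{|v|=t}\frac{W(v)}{Z_t}\,\mathbb I\{v\text{ is blind}\}.$$
Condition on $S,R_0,\dots,R_{t-1}$. This fixes the nodes of depth $t$, their settings, and the ratios $W(v)/Z_t$, which sum to $1$. Each of these nodes is blind with probability at most $\zeta$ over $R_t$. The expectation is therefore at most $\zeta$. Sum over $t$. □

Proposition 3.2 applies conditionally on $R_0,\dots,R_{T-1}$. So with probability at least $1-\delta$, the node $\hat v$ satisfies (a)–(c) and is not blind. By (b), its depth is less than $T$. For every $\sigma\in\mathcal N(\hat\rho)$, there is then a child $w$ of $\hat v$ with
$$U(\sigma)\le U(\rho_w)+\epsilon/2\le U(\hat\rho)+\epsilon.$$
Property (c) gives the comparison with $\rho_0$. The number of samples is
$$O\left(T\cdot\frac{p\ln(1/\epsilon)+\ln(T/\delta)}{\epsilon}+\frac{\ln(M/\delta)}{\epsilon^2}\right)=O\left(\frac{p\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon^2}\right).\qquad\square$$

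If every neighborhood has at most $M$ elements, no nets are needed, and $O(\ln(M/\delta)/\epsilon^2)$ samples suffice.

### 3.2 All distances at once

For Theorem 1.2, we repeatedly maximize training performance minus a penalty for distance from the previous answer. Such a maximizer is locally optimal on the sample, as in Ekeland's variational principle [1974]. Each stage limits how far the next can move, so the relevant class keeps shrinking. Recursive regularization plays a similar role in convex optimization [Allen-Zhu, 2018, Foster et al., 2019]. Here we have neither convexity nor continuity.

*Proof of Theorem 1.2.* Write $D=p\Delta$. Let $\theta=1/300$ and $K=1200c$, with $c$ from Theorem 2.1. For $i\ge0$, define
$$r_i=64^i\big(p+\ln(1/\delta)\big),\qquad\lambda_i=\frac{K(i+1)}{\sqrt{r_iN}},\qquad e_i=\lambda_ir_i.$$
Then $\lambda_{i+1}\le\lambda_i/4$ and $e_{i+1}\ge8e_i$. Let $I$ be the least index with $e_I\ge1$.

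Take disjoint samples $S_i$ of sizes $n_i=\lfloor N/(2(i+1)^2)\rfloor$ for $i<I$. Their total size is at most $N$. Since $e_i<1$, we have $N\ge2(i+1)^2$, and so $n_i\ge N/(4(i+1)^2)$.

Start from any setting $\rho^{(I)}$. For $i=I-1,\dots,0$, let $\rho^{(i)}$ maximize
$$U_{S_i}(\sigma)-\lambda_iD(\sigma,\rho^{(i+1)})$$
over $\sigma\in\mathcal P$, up to an additive error of $\theta e_i$. Return $\hat\rho=\rho^{(0)}$.

The sample $S_i$ is independent of $\rho^{(i+1)}$. For each $s\ge1$, apply Theorem 2.1 to the ball of radius $s$ around $\rho^{(i+1)}$, with failure probability $e^{-r_i-s}$. These probabilities sum to at most $\delta$ over all $i$ and $s$. Outside the failure events, for all $i<I$ and all $\sigma$,
$$|U_{S_i}(\sigma)-U(\sigma)|\le c\sqrt{\frac{3(D(\sigma,\rho^{(i+1)})+r_i)}{n_i}}\le\theta\lambda_i\big(D(\sigma,\rho^{(i+1)})+r_i\big).\tag{1}$$
The second inequality uses $\sqrt{y+r_i}\le(y+r_i)/\sqrt{r_i}$. Assume (1) from now on.

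**Claim 3.4.** *For every $i\le I$ and every $\sigma$,*
$$U(\sigma)-U(\rho^{(i)})\le2\lambda_i\big(D(\sigma,\rho^{(i)})+r_i\big).\tag{2}$$
*For $i<I$, we also have $D(\rho^{(i)},\rho^{(i+1)})\le2r_{i+1}$ and $U(\rho^{(i)})\ge U(\rho^{(i+1)})-e_i$.*

*Proof of Claim 3.4.* Inequality (2) holds for $i=I$ because $e_I\ge1$. Suppose it holds for $i+1$, and let $y=D(\rho^{(i)},\rho^{(i+1)})$. Compare $\rho^{(i)}$ with the candidate $\rho^{(i+1)}$ and apply (1) to both. This gives
$$U(\rho^{(i)})-U(\rho^{(i+1)})\ge(1-\theta)\lambda_iy-3\theta e_i\ge-e_i.$$
By the induction hypothesis, the left side is at most $\lambda_i(y+r_{i+1})/2$. Hence $(1/2-\theta)y\le r_{i+1}/2+3\theta r_i$, and so $y\le2r_{i+1}=128r_i$.

For any $\sigma$, the choice of $\rho^{(i)}$ and the triangle inequality give
$$U_{S_i}(\sigma)-U_{S_i}(\rho^{(i)})\le\lambda_iD(\sigma,\rho^{(i)})+\theta e_i.$$
Applying (1) to $\sigma$ and to $\rho^{(i)}$, we obtain
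$$U(\sigma)-U(\rho^{(i)})\le(1+\theta)\lambda_iD(\sigma,\rho^{(i)})+\theta\lambda_i(2y+3r_i).$$
Since $\theta(2y+3r_i)\le259\theta r_i\le r_i$, inequality (2) follows. □

Now let $s=\Delta(\sigma,\hat\rho)\ge1$, and let $j$ be the least index with $r_j\ge ps$. If $j\ge I$, then $U(\sigma)-U(\hat\rho)\le1\le e_j$. Otherwise, Claim 3.4 gives
$$D(\hat\rho,\rho^{(j)})\le\sum_{i<j}2r_{i+1}\le3r_j,\qquad U(\rho^{(j)})-U(\hat\rho)\le\sum_{i<j}e_i\le e_j.$$
Thus $D(\sigma,\rho^{(j)})\le4r_j$, and (2) yields $U(\sigma)-U(\hat\rho)\le11e_j$. We have $j\le\lceil\log_{64}s\rceil$ and $r_j\le\max\{r_0,64ps\}$. This proves the first statement.

For a fixed radius $s$, apply the first statement to the metric $\lceil\Delta/s\rceil$, with $ps$ in place of $p$, and consider the settings at distance one. □

### 3.3 Applications to representative function classes

In this section $\mathcal P\subseteq\mathbb R^d$, and $\Delta(\rho,\sigma)$ is the number of coordinates in which $\rho$ and $\sigma$ differ. A *coordinate neighborhood* is a ball of radius one.

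Following Balcan et al. [2019], a function $h:\mathbb R\to\mathbb R$ has at most $B$ *oscillations* if each indicator $\mathbb I\{h(\cdot)\ge z\}$ has at most $B$ discontinuities.

**Lemma 3.5.** *Suppose that on every instance, performance has at most $B\ge1$ oscillations along every axis-parallel line. Then coordinate neighborhoods have pseudo-dimension $O(\ln(2dB))$.*

*Proof.* Fix $m$ instances and targets. On each of the $d$ lines through a setting, the $m$ indicators have at most $Bm$ discontinuities in total. So they take at most $2Bm+1$ joint values on that line. Shattering requires $2^m\le d(2Bm+1)$. □

**Lemma 3.6.** *Suppose that for every instance there are $k\ge1$ polynomials of degree at most $g\ge1$ with the following property: on each subset of $\mathcal P$ where their signs in $\{-,0,+\}$ are fixed, performance is a polynomial of degree at most $g$. Then balls of radius $s$ have pseudo-dimension $O(s\ln(2dkg))$.*

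*Proof.* We may assume $s\le d$. A ball is covered by at most $d^s$ slices, each with $s$ free coordinates. Any $q\ge s$ polynomials of degree at most $g$ in $s$ variables have at most $(8egq/s)^s$ sign patterns [Warren, 1968, Goldberg and Jerrum, 1995].

Suppose $m\ge s$ instances are shattered. On each slice, apply this bound to the $mk$ boundary polynomials. Within each resulting region, apply it again to the $m$ performance polynomials minus their targets. We obtain
$$2^m\le d^s(8egkm/s)^s(8egm/s)^s.$$
With $y=m/s$, this reads $2^y\le dk(8egy)^2$. Hence $y=O(\ln(2dkg))$. □

## 4 Lower bounds

### 4.1 Tightness, and the failure of empirical maximization

Agnostic learning of a class with VC dimension $v\ge1$ requires $\Omega((v+\ln(1/\delta))/\epsilon^2)$ samples when $\epsilon,\delta<1/64$ [Anthony and Bartlett, 1999, Theorem 5.2]. Taking $\mathcal N(\rho)=\mathcal P$ shows that Theorem 1.1 is tight up to the factor $\ln(1/\epsilon)$. The same result gives a bound for balls.

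**Proposition 4.1.** *Let $2\le s\le d\le k$ and $\epsilon,\delta<1/64$. There is a family with $d$ parameters whose performance is piecewise constant with at most $k$ hyperplanes, and for which $\epsilon$-local optimality at radius $s$ requires $\Omega((s\ln(k/s)+\ln(1/\delta))/\epsilon^2)$ samples.*

*Proof.* Let $q=\lfloor k/d\rfloor$ and $r=\lfloor s/2\rfloor$. Let $\mathcal P$ consist of the vectors in $\{0,\dots,q\}^d$ with at most $r$ nonzero entries. Its diameter is at most $s$, so local and global optimality coincide. Its size is at least $(dq/r)^r\ge(k/s)^r$.

The points of $\mathcal P$ are separated by $dq\le k$ axis-parallel hyperplanes, so every function on $\mathcal P$ is piecewise constant as required. Map $\mathcal P$ onto the set of all binary classifiers of $\lfloor\log_2|\mathcal P|\rfloor$ points. Let an instance be a labeled point, and let performance indicate a correct prediction. The agnostic lower bound applies. □

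Maximizing training performance does not achieve our bounds. Let the parameters be bits $b,\rho_1,\dots,\rho_d$, and let $x$ be uniform on $\{1,\dots,d\}$. Performance is $3/4$ if $b=1$, and is $\rho_x\,\mathbb I\{\sum_j\rho_j\le d/4\}$ if $b=0$. With at most $d/4$ samples, every empirical maximizer has $b=0$. Its expected performance is at most $1/4$, so changing $b$ gains at least $1/2$.

### 4.2 Uniform convergence in each neighborhood is not enough

We now prove Theorem 1.3. Each improving move requires estimating a hidden vector in high dimension. Any good estimate is correlated with many training instances, as in fingerprinting arguments [Bun et al., 2014, Hardt and Ullman, 2014, Steinke and Ullman, 2015]. We arrange for those instances to carry no information about later moves.

There is no interactive adversary here, and the learner sees its instances' performance at every setting. Marking the correlated instances as unusable would reveal the hidden vector. Instead, we sort instances into buckets by quantities the learner can already compute, and give every bucket its own hidden vector for the next move.

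*Proof of Theorem 1.3.* Set $a=6\epsilon\le3/40$ and $\tau=a^3$. Let $R_t=\lceil600\cdot2^t/a\rceil$ for $t\ge0$. A *track* of length $t$ is an element $r=(r_0,\dots,r_{t-1})$ of $\Lambda_t=[R_0]\times\dots\times[R_{t-1}]$. There is one track of length zero. Tracks will specify the offsets of the buckets. We choose dimensions $D_0,D_1,\dots$ below.

**The family.** A move at depth $t$ is a tuple $w=(w_r)_{r\in\Lambda_t}$ of unit vectors $w_r\in\{\pm D_t^{-1/2}\}^{D_t}$. A setting of depth $t$ is a sequence of moves $\rho=(w^0,\dots,w^{t-1})$. Its neighborhood consists of itself and its extensions by one move. We write $\rho|s$ and $r|s$ for prefixes of length $s$.

An instance $x$ contains a vector $x_{\rho,r}\in\mathbb R^{D_t}$ for every $t$, every setting $\rho$ of depth $t$, and every $r\in\Lambda_t$. Let $\bar x_{\rho,r}$ be its projection onto the Euclidean ball of radius $2$. The empty setting has performance $0$, and
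$$u_{(\rho,w)}(x)=\operatorname{clip}_{[0,1]}\Big(u_\rho(x)+\operatorname*{avg}_{r\in\Lambda_t}\langle w_r,\bar x_{\rho,r}\rangle-\frac a2\Big).\tag{3}$$

For fixed $\rho$, the average in (3) is an inner product between vectors of norms at most $1$ and $2$ in a Hilbert space. On each instance, performance is a $1$-Lipschitz function of it. Symmetrization, contraction, and the Rademacher bound for linear classes now prove part 1 [Shalev-Shwartz and Ben-David, 2014, Chapter 26].

**The distribution.** For every pair $(\rho,r)$ of depth $t$ and every *code* $z\in\mathbb Z^t$, draw an independent *secret* $\mu_{\rho,r,z}$ from the centered Gaussian with covariance $a^2I/D_t$. Given the secrets, generate an instance in order of depth:
$$x_{\rho,r}=\mu_{\rho,r,z}+g_{\rho,r},\qquad z_s=\Big\lfloor\frac{\langle w^s_{r|s},\,x_{\rho|s,r|s}\rangle}{\tau}+\frac{r_s}{R_s}\Big\rfloor\quad(s<t).$$
The noise vectors $g_{\rho,r}$ are independent centered Gaussians with covariance $I/D_t$. We call $z$ the code of $x$ at $(\rho,r)$.

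Running this recursion with zero noise defines the *ideal code* at $(\rho,r)$ and the corresponding secret $\mu^*_{\rho,r}$. The ideal code depends only on secrets of smaller depth. A training instance is *live* at $(\rho,r)$ if its code there is ideal. Once an instance is not live, it is not live at any extension of $(\rho,r)$.

Give the learner $N\le a^{-3}/128$ instances $x^i$, with noise vectors $g^i$. Let its output be $\hat\rho=(w^0,\dots,w^{t-1})$. For $s<t$ and $r\in\Lambda_s$, let $A_s(r)$ be the set of instances live at $(\hat\rho|s,r)$, and put
$$v_s(r)=\langle w^s_r,\mu^*_{\hat\rho|s,r}\rangle,\qquad \xi^i_s(r)=\langle w^s_r,g^i_{\hat\rho|s,r}\rangle.$$

**Claim 4.2.** *If the dimensions grow quickly enough, then for every learner the following hold together with probability at least $0.9$:*

- *(i) For every pair $(\rho,r)$ of every depth $s$, $\ \|\mu^*_{\rho,r}\|_2\le1/2$ and $\|\mu^*_{\rho,r}\|_1/\sqrt{D_s}\ge3a/4$.*
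- *(ii) For all $s<t$ and $r\in\Lambda_s$, $\ \sum_{i\le N}\xi^i_s(r)^2\le2$.*
- *(iii) For all $s<t$ and $r\in\Lambda_s$, $\ \big|v_s(r)-a^2\sum_{i\in A_s(r)}\xi^i_s(r)\big|\le a/20$.*

*Proof of Claim 4.2.* The number of pairs $(\rho,r)$ of depth $s$ is finite and does not depend on $D_s$. We show that the failure probability at depth $s$ tends to zero as $D_s\to\infty$, uniformly over learners and later dimensions. We can then choose the dimensions in order, so that this probability is at most $2^{-s}/20$.

Each $\mu^*_{\rho,r}$ is a centered Gaussian with covariance $a^2I/D_s$. The two quantities in (i) converge in probability to $a$ and $a\sqrt{2/\pi}>3a/4$. The Gram matrix of $g^1_{\rho,r},\dots,g^N_{\rho,r}$ converges in probability to the identity, and (ii) holds when its norm is at most $2$. A union bound over all pairs of depth $s$ handles (i) and (ii).

For (iii), note that the codes of the training instances are functions of the sample. The likelihood of the sample, up to any depth, is therefore a product of Gaussian factors, each involving one secret identified by the sample. Conditionally on the sample, the secrets are independent. Let $A$ be the set of instances with code $z$ at a pair $(\rho,r)$ of depth $s$. The Gaussian posterior formula shows that
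$$\mu_{\rho,r,z}-a^2\sum_{i\in A}g^i_{\rho,r}=(1+a^2|A|)\,\mu_{\rho,r,z}-a^2\sum_{i\in A}x^i_{\rho,r}$$
is conditionally a centered Gaussian with covariance $(a^2+a^4|A|)I/D_s$.

Condition further on the learner's randomness and on the secrets of depth less than $s$. This fixes $\hat\rho$ and the ideal codes at depth $s$, and it does not change this Gaussian law. The expression inside the absolute value in (iii) is then a centered Gaussian with variance at most $1/D_s$. Take a union bound over $r\in\Lambda_s$. □

Assume (i)–(iii) from now on.

**Claim 4.3.** *For every track $r\in\Lambda_t$, the values $v_s(r|s)$ with $s<t$ that are at least $a/4$ sum to at most $1/4$.*

*Proof of Claim 4.3.* Fix $s$ with $v=v_s(r|s)\ge a/4$. By (iii), the values $\xi^i=\xi^i_s(r|s)$ of the live instances sum to at least $0.8v/a^2$. Those with $|\xi^i|<\tau$ contribute at most $N\tau\le1\le0.3v/a^2$. The remaining live instances therefore contribute at least $v/(2a^2)$. By (ii) and the Cauchy–Schwarz inequality, their number is at least
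$$\frac{v^2}{8a^4}\ge\frac{v}{32a^3}.$$

For each of them, the inner product that determines entry $s$ of its code is $v+\xi^i$, while the ideal code uses $v$. These differ by at least $\tau$, so the instance stops being live. An instance can stop being live only once along the track. Hence the sum in the claim is at most $32a^3N\le1/4$. □

**An improving move.** Extend $\hat\rho$ to $\rho^+$ by the move $w^t_r=\operatorname{sign}(\mu^*_{\hat\rho,r})/\sqrt{D_t}$. By (i), $v_t(r):=\langle w^t_r,\mu^*_{\hat\rho,r}\rangle\ge3a/4$ for every $r\in\Lambda_t$.

For $s\le t$, call $r\in\Lambda_s$ *safe* if, for every $j<s$, the number $v_j(r|j)/\tau+r_j/R_j$ is more than $1/R_j$ away from every integer. Given $r|j$, at most three values of $r_j$ violate this condition. The fraction of unsafe tracks is thus at most $\sum_j3/R_j\le a/100$.

Call a fresh instance *typical* if, for all $s\le t$ and $r\in\Lambda_s$,
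$$\|g_{\hat\rho|s,r}\|_2\le3/2\qquad\text{and}\qquad|\langle w^s_r,g_{\hat\rho|s,r}\rangle|\le\tau/R_s.$$
Its noise is independent of $\rho^+$. When choosing each $D_s$, we also make it large enough that these conditions fail at depth $s$ with probability at most $2^{-s}a/200$. A fresh instance is then typical with probability at least $1-a/100$.

Fix a typical $x$. By induction on depth, $x$ has the ideal code on every safe track. On such a track, $x_{\hat\rho|s,r}$ has norm at most $2$, and
$$|\langle w^s_r,\bar x_{\hat\rho|s,r}\rangle-v_s(r)|\le\tau\le a/100.$$
On an unsafe track, the inner product has absolute value at most $2$. For $s<t$, the increment in (3) before clipping is therefore at most
$$\operatorname*{avg}_{r\in\Lambda_s}\big[v_s(r)\,\mathbb I\{v_s(r)\ge a/4\}\big]+\frac a4+\frac{3a}{100}-\frac a2.$$
The average is nonnegative, and the remaining terms have a negative sum. Summing over $s$ and using Claim 4.3 gives $u_{\hat\rho}(x)\le1/4$.

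The increment of the last move is at least
$$\Big(1-\frac a{100}\Big)\Big(\frac{3a}4-\frac a{100}\Big)-\frac{2a}{100}-\frac a2\ge\frac a5.$$
So $u_{\rho^+}(x)\ge u_{\hat\rho}(x)+a/5$ for every typical $x$. It follows that
$$U(\rho^+)-U(\hat\rho)\ge\Big(1-\frac a{100}\Big)\frac a5-\frac a{100}>\frac a6=\epsilon.$$
The learner fails with probability at least $0.9$ on average over the secrets. Hence it does so for some fixed choice of secrets. □

## 5 Applications

### 5.1 Applications in biology

We bound the pseudo-dimension $p$ of coordinate neighborhoods, to which Theorem 1.1 then applies. Like Balcan et al. [2019], we assume that an optimization routine's output on an instance is determined by its set of optimal solutions. Performance may be any $[0,1]$-valued function of the instance and the output, such as agreement with a reference solution.

**Sequence alignment and RNA folding.** Suppose an algorithm maximizes a weighted sum of $d$ features, each taking values in $\{0,\dots,F\}$. Vary one weight. The optimal score is a maximum of lines with slopes in $\{0,\dots,F\}$, so it has at most $F$ breakpoints. Between breakpoints, the set of optimal solutions is constant. Lemma 3.5 gives $p=O(\ln(2dF))$.

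For sequences of length $\ell$, counts of substitutions, gaps, base pairs, and loops of each type are $O(\ell)$. Thus $p=O(\ln(2d\ell))$, even with a full substitution matrix or energy table. For comparison, the pseudo-dimension bound of Balcan et al. [2019] for the whole family of hidden Markov alignment models is $O(d^2\ln\ell)$.

**Progressive multiple sequence alignment.** Here $\kappa$ sequences of length $\ell$ are merged along a given binary guide tree of height $h$. Each internal node aligns the consensus sequences of its children, so its features are at most $F=2\ell\kappa$.

Vary one weight. Suppose the outputs of the two children are constant on partitions of the line into $P_1$ and $P_2$ intervals, where single points count as intervals. The common refinement has at most $P_1+P_2$ intervals, and the alignment at the parent splits each into at most $2F+1$. The root therefore has at most $(4F+2)^h$ intervals. This gives $p=O(h\ln(2\ell\kappa)+\ln d)$.

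**Topologically associating domains.** Balcan et al. [2019] analyze an algorithm that selects a set $T$ of non-overlapping intervals of $\{1,\dots,\ell\}$ to maximize $\sum_{(i,j)\in T}c_{ij}(j-i)^{-\rho}$. Their argument counts the zeros of exponential sums in one variable. Consider the extension to $d$ exponents,
$$\sum_{(i,j)\in T}c_{ij}\prod_{b=1}^d f_b(i,j)^{-\rho_b},$$
where the $f_b$ are positive features. The boundaries in $\mathbb R^d$ need not be algebraic, but the one-variable argument is all we need.

There are at most $4^\ell$ sets $T$, since each is determined by its sets of left and right endpoints. Along one coordinate, the difference between two scores is a sum of at most $2\ell$ real exponentials. It vanishes identically or has at most $2\ell$ zeros. So $B\le2\ell\cdot16^\ell$ and $p=O(\ell+\ln d)$.

### 5.2 Applications in economics and program design

A *neutral affine maximizer* gives each of $d$ agents a weight and selects, among $m$ alternatives, the one with the largest weighted value. Break ties in a fixed order, and scale welfare to $[0,1]$. Welfare is constant once the signs of $\binom m2$ linear functions of the weights are fixed. By Lemma 3.6, Theorem 1.2 applies with $p=O(\ln(2dm))$. So $O((s\ln(2dm)+\ln(1/\delta))/\epsilon^2)$ samples yield a mechanism that no reweighting of $s$ agents improves by more than $\epsilon$. The pseudo-dimension of the whole family is $\Omega(d)$ [Balcan et al., 2019].

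Theorem 1.2 also applies without numerical parameters. Let $\mathcal P$ consist of all programs of length at most $\ell$ over an alphabet $\Sigma$, under edit distance. A ball of radius $s$ contains at most $(3(\ell+1)|\Sigma|)^s$ programs, so $p=O(\ln(2\ell|\Sigma|))$. For any bounded performance measure, the data needed to find a program that no short edit improves is logarithmic in the program's length.

### 5.3 Algorithm selection

Different subdomains, such as different protein families, may call for different settings. Let $\mathcal G$ be a class of subsets of the instance space. A *rule list* $f$ consists of a default setting and pairs $(G_1,\rho_1),\dots,(G_t,\rho_t)$ with $G_i\in\mathcal G$. On an instance $x$, it runs the setting of the last pair whose set contains $x$, or the default if there is none. Write $u_f$ for its performance.

**Theorem 5.1.** *Suppose $\{u_\rho:\rho\in\mathcal P\}$ has pseudo-dimension at most $p$, and $\mathcal G$ has VC dimension at most $q$. Let $\gamma\in(0,1]$. With*
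$$O\left(\frac{(p+q)\ln(1/(\epsilon\gamma))+\ln(1/\delta)}{\epsilon^2\gamma}\right)$$
*samples, one can find a rule list $f$ of length $O(1/(\epsilon\gamma))$ such that, with probability at least $1-\delta$, every $G\in\mathcal G$ with $\mathcal D(G)\ge\gamma$ satisfies*
$$\mathbb E[u_f(x)\mid x\in G]\ge\sup_{\rho\in\mathcal P}\mathbb E[u_\rho(x)\mid x\in G]-\epsilon.$$

*Proof.* Use Theorem 2.2 to build $\epsilon\gamma/8$-nets for the utilities and for the indicators of $\mathcal G$, each with failure probability $\delta/3$. Form a tree of rule lists of depth $\lceil100/(\epsilon\gamma)\rceil$, in which the children of a list append one pair from the nets. On an independent sample, apply Proposition 3.2 with parameters $(\epsilon/4,\gamma,\delta/3)$. The total sample size is as stated. Assume that the nets are accurate and that (a) and (b) hold. By (b), the output $f$ is not a leaf.

Fix $\rho$ and a set $G$ with $\mathcal D(G)\ge\gamma$. Let $\rho'$ and $G'$ be their approximations in the nets. Appending $(G',\rho')$ changes performance by $\mathbb I_{G'}(u_{\rho'}-u_f)$, whose norm is at most $\mathcal D(G')\le2\mathcal D(G)$. By (a),
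$$\mathbb E[\mathbb I_G(u_\rho-u_f)]\le\mathbb E[\mathbb I_{G'}(u_{\rho'}-u_f)]+\frac{\epsilon\gamma}4\le\frac\epsilon2\mathcal D(G)+\frac{\epsilon\gamma}4\le\epsilon\,\mathcal D(G).$$
Divide by $\mathcal D(G)$. □

This is the multi-group learning problem of Rothblum and Yona [2021]. Building a list by successive local improvements is due to Tosh and Hsu [2022] and Globus-Harris et al. [2022]. The sample bound of Tosh and Hsu for such lists scales as $1/(\epsilon^3\gamma^2)$. They reach $1/(\epsilon^2\gamma)$ with a randomized ensemble. Theorem 5.1 attains that rate with a list.

## 6 Conclusion

The pseudo-dimension of one neighborhood controls the data needed for an entire local search. When complexity grows linearly with distance, one setting competes with all others at an error determined by their distance from it. Uniform convergence within each neighborhood is not enough for the first conclusion: without a pseudo-dimension bound, the search can cost $1/\epsilon$ times as much as one step.

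Our upper bounds concern samples only. The learner in Theorem 1.1 may examine $\exp(\tilde O(p/\epsilon))$ settings, and the learner in Theorem 1.2 solves penalized optimization problems that may be hard. We have not determined whether the factor $\ln(1/\epsilon)$ in Theorem 1.1, or the factor $\ln(2s)$ in the simultaneous bound of Theorem 1.2, is necessary.
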